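\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,natbib,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Minimax Rates for Vertically Distributed Learning of Principal Eigenspaces\\ without Moment Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Robust distributed principal component analysis (PCA) has mostly been studied when machines hold different observations. We study the vertical division, left open by He, Liu and Wang (2022). Here $m$ machines hold different coordinates of the same $N$ elliptical observations in $\mathbb R^p$ and may broadcast $T$ bits in total. Let $\kappa$ be the inverse relative eigengap and $r$ the effective rank of the scatter matrix. For blocks of equal size and $K$ comparable leading eigenvalues, we show that the minimax squared error for the leading eigenspace, over all interactive protocols, has the exact order
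\[
\kappa^2rK\Big(\frac1N+\frac{\min(mK,r)}{T}\Big).
\]
This holds for $3K\le r\le p$, once the displayed quantity is at most $c/(K\ell^2)$ and $T\ge C\kappa mK^2\ell^2$. The factor $\ell$ is logarithmic in the dimension, the condition number and the usable sample size. No moment is assumed, and the center and radial law are unknown. The rate is attained by a subspace iteration in which machines exchange products of signs. The lower bound follows from a Fisher information inequality for interactive protocols with any number of machines. One-round protocols need order $r$ bits per observation to reach the centralized rate, instead of $\min(mK,r)$. For elliptical factor models of strength $\theta\in[4,p/K]$, the corresponding number is $K+\min(mK,p)/\theta$, once the usable sample size exceeds $Kp$ and similar start-up conditions hold.

\section{Introduction}

Financial and macroeconomic data often have tails too heavy for the sample covariance matrix. In the elliptical family, principal components remain well defined through the scatter matrix even when no moment exists. \citet{HanLiu} estimated them from the multivariate Kendall's tau matrix, and \citet{HKYZ} carried this approach to large factor models.

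Large datasets are also often split across machines. Under the \emph{horizontal} division, each machine has all the features of some observations. For this setting \citet{Fan} averaged local eigenprojectors, and \citet{HLW} removed the moment conditions by using local Kendall's tau matrices. See \citet{Garber} and \citet{LZZ} for multi-round methods, and \citet{CYC} for the robustness of averaging itself. Under the \emph{vertical} division, each machine has some features of all the observations, as when several institutions record different variables on the same dates. \citet{HLW} close their paper by asking about robust PCA and elliptical factor models under this division. Their method does not carry over. No machine sees the cross-blocks of the scatter matrix, and none can compute the Euclidean norm that makes the Kendall kernel bounded.

Vertical PCA algorithms that exchange real-valued scores are given by \citet{Cheung} and \citet{Hartebrodt}. The closest statistical theory concerns correlations and whole covariance matrices. \citet{HS} and \citet{HLPS} determined the number of bits that two parties need to estimate one Gaussian correlation. \citet{RYA} obtained nearly tight bounds for sub-Gaussian covariance matrices, with any number of non-interacting machines or with two interacting ones. \citet{TanHan} added sparsity. With balanced dense blocks, estimating the whole matrix to spectral accuracy $\varepsilon$ takes order $p^2/\varepsilon^2$ bits. Vertical regression is studied under privacy constraints by \citet{ACC} and under bit constraints in \citet{FD}. To our knowledge, the minimax rate for a principal eigenspace under a vertical bit budget was not known, even for Gaussian data.

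In the current work we find this rate, in the range stated in the abstract. The contributions are the following. Firstly, we give a protocol for arbitrary elliptical data that behaves like Gaussian PCA on $\min(N,T/\omega)$ observations, after start-up conditions are met. Here $\omega\le\min(mK,r)$ measures the variance in the leading local directions. The error bound has no logarithmic factor. Secondly, we prove a Fisher information inequality for all interactive protocols on Gaussian data, for any number of machines and any block sizes. Its constant is exact at the identity covariance. It yields a matching minimax lower bound, and a larger one for one-round protocols. For example, with $K=1$, two balanced machines, fixed $\kappa$ and $r=p$, a small error $\varepsilon$ costs order $p/\varepsilon^2$ bits with interaction and at least order $p^2/\varepsilon^2$ without it. Thirdly, we obtain the rates for elliptical factor models when the usable sample size exceeds $Kp$. There the number of machines affects the rate only when it exceeds the factor strength.

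Section \ref{s:prelim} fixes the notation and the communication model. Section \ref{s:alg} presents the algorithm and Section \ref{s:theory} its theory. Section \ref{s:factor} treats factor models, and Section \ref{s:disc} discusses limitations. All proofs are in the appendices.

\section{Notations and Preliminaries}\label{s:prelim}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. The $a$-th largest eigenvalue of $A$ is $\lambda_a(A)$, taken to be zero if $a$ exceeds the dimension. Logarithms are natural unless indicated. Positive constants $c,C$ may change from line to line. They depend only on the constant $\phi$ in Assumption \ref{a:main}, and so do the constants in $\lesssim$ and $\asymp$. For $p\times K$ matrices put $\rho(A,B)=\|AA^\top-BB^\top\|_F$.

The $p$ coordinates are split into $m\ge2$ blocks. The blocks of a $p\times p$ matrix $A$ are $A_{jk}$, and the row blocks of a $p\times K$ matrix $W$ are $W_j$. For a scatter matrix $\Sigma$ with eigenvalues $\lambda_a=\lambda_a(\Sigma)$, let $V$ hold $K$ leading orthonormal eigenvectors, and set
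\[
\kappa(\Sigma)=\frac{\lambda_1}{\lambda_K-\lambda_{K+1}},\qquad
r(\Sigma)=\frac{\tr\Sigma}{\lambda_1},\qquad
\omega(\Sigma)=\frac1{\lambda_1}\sum_{j=1}^m\sum_{a=1}^K\lambda_a(\Sigma_{jj}).
\]
Clearly $\omega(\Sigma)\le\min\{mK,r(\Sigma)\}$.

\medskip\noindent\textbf{Elliptical Distribution and Pairwise Differences}\medskip

The observations $X_1,\dots,X_N$ are independent copies of
\begin{equation}\label{e:model}
X=\mu+\xi\,\Sigma^{1/2}g/\|g\|,\qquad g\sim\mathcal N(0,I_p),
\end{equation}
where $\Sigma\succ0$, and $\xi>0$ is independent of $g$ and otherwise arbitrary. As in Kendall's tau, we remove $\mu$ by differencing. Put $y_s=X_{2s}-X_{2s-1}$. The vector $\Sigma^{-1/2}y_s$ is rotation invariant and almost surely nonzero. Attaching an independent $\chi_p$ length to its direction gives
\begin{equation}\label{e:diff}
y_s=\varrho_s\Sigma^{1/2}g_s,\qquad \varrho_s>0,\quad g_s\sim\mathcal N(0,I_p),
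\end{equation}
with the pairs $(\varrho_s,g_s)$ independent across $s$. We do not need $\varrho_s$ to be independent of $g_s$.

\medskip\noindent\textbf{Communication Protocols}\medskip

Machine $j$ holds $X^{(j)}$, the $j$-th block of every observation. All machines see a random variable $\Omega$ that is independent of the data. In a \emph{$T$-bit protocol} they write at most $T$ bits on a public board. The next writer, or the decision to stop, is determined by $\Omega$ and the board. Each bit may also depend on the writer's data. Let $\Pi$ be the final board. Machine $j$ then outputs its own rows $\widehat V_j$ of a $p\times K$ matrix $\widehat V$, as a function of $(\Omega,\Pi,X^{(j)})$. An estimate computed by a central server from $(\Omega,\Pi)$ is a special case. In a \emph{one-round} protocol each machine writes one message that depends only on $(\Omega,X^{(j)})$, and the server computes $\widehat V$.

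The minimax risk $\cR(\mathcal S)$ of a class $\mathcal S$ of scatter matrices is the infimum of all $\varepsilon$ for which some $T$-bit protocol satisfies
\[
\P\{\rho(\widehat V,V)^2\le\varepsilon\}\ge0.99\quad\text{for all $\Sigma\in\mathcal S$, all $\mu$ and all laws of $\xi$.}
\]
The same quantity for one-round protocols is $\cR_1(\mathcal S)$.

\section{Vertically Distributed PCA without Moment Constraint}\label{s:alg}

The algorithm is a noisy subspace iteration \citep[cf.][]{HP}. Given the current basis $W$, it produces a positive multiple of an exactly unbiased estimate of $\Sigma W$. The multiple is unknown and may have no moments, but it does not affect the column space.

The inputs are upper bounds $\kappa,r,\omega,\Gamma$ for $\kappa(\Sigma),r(\Sigma),\omega(\Sigma)$ and $\lambda_1/\lambda_p$. Define the \emph{usable sample size} $N_T$ and the tuning parameters by
\begin{gather*}
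N_T=\min(N,T/\omega),\qquad \ell=\log(p\Gamma N_T),\qquad k_*=\lceil\kappa\log N_T\rceil,\qquad \eta=1/\lceil p^2N_T\rceil,\\
n_k=\Big\lceil c_0N_T\Big\{\frac1{k_*}+\frac1\kappa\Big(1-\frac1\kappa\Big)^{(k_*-k)/2}\Big\}\Big\rceil\quad(1\le k\le k_*),\qquad c_0=10^{-5}.
\end{gather*}
There are three ingredients.

\emph{Posting numbers of unknown magnitude.} Let $\beta$ be a power of two that bounds the entries of a vector $z$ in absolute value. To \emph{post $z$ with bound $\beta$}, a machine writes $\log_2\beta$ modulo $2h_*+1$, where $h_*=\lceil20\ell\rceil$. It also writes the entries of $z/\beta$, each rounded independently and without bias to an adjacent multiple of $\eta$. This costs $O(\ell)$ bits per entry. If the bounds in a family of posted vectors are within a factor $2^{h_*}$ of each other, everyone recovers the rounded vectors up to one common power of two.

\emph{Orthonormalization.} Suppose machine $j$ holds the row block $G_j$ of a $p\times K$ matrix, with powers of two $\beta_{ja}\ge\|G_je_a\|$. The routine $\mathrm{ORTH}(G,\beta)$ is a rounded tall-skinny QR factorization \citep{TSQR}. Machine $j$ computes $G_j=U_jR_j$ by Gram--Schmidt, where the number of orthonormal columns of $U_j$ is the smaller of $K$ and the block size. It posts column $a$ of $R_j$ with bound $\beta_{ja}$. Everyone stacks the rounded blocks into a matrix $\widetilde R$ and orthonormalizes its columns by Gram--Schmidt to get $Q$. In both factorizations, rank deficiency is handled by a fixed completion rule. Each column of $\widetilde R$ is known only up to a positive factor, which does not affect $Q$. With $U=\diag(U_1,\dots,U_m)$, the new basis is $W=UQ$, and its span contains the columns of $\widetilde G=U\widetilde R$. The columns $u_1,\dots,u_M$ of $U$ are orthonormal, each is supported on one machine, and $M\le mK$.

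\emph{Products of signs.} Draw a public odd integer $\nu$ with
\begin{equation}\label{e:nu}
\P(\nu=i)=\frac{(\pi/2)^i}{i!\,\sinh(\pi/2)},\qquad i=1,3,5,\dots,
\end{equation}
so that $\E\nu<2$. Take $\nu$ fresh differences, and let $S(u)$ be the product of $\sign(u^\top y_s)$ over them. Put $\epsilon=(-1)^{(\nu-1)/2}$. If $x$ is the correlation of $u^\top\Sigma^{1/2}g$ and $w^\top\Sigma^{1/2}g$, then \eqref{e:diff} and the arcsine law give
\begin{equation}\label{e:krivine}
\sinh(\pi/2)\,\E\{\epsilon S(u)S(w)\}=\sum_{i\ \mathrm{odd}}\frac{(-1)^{(i-1)/2}}{i!}(\arcsin x)^i=x .
\end{equation}
Inverting the arcsine through the sine series is the device used by \citet{Krivine} for Grothendieck's inequality. Scales are estimated by geometric means, as \citet{Li} does for stable laws. The radial variables then enter every scale estimate through the same factor.

\begin{algorithm}[ht]
\caption{Robust Vertically Distributed PCA}\label{alg}
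\textbf{STEP 1}: Set $G=(y_1,\dots,y_K)$, and let $\beta_{ja}$ be the least power of two $\ge\|G_je_a\|$. Run $\mathrm{ORTH}(G,\beta)$ to get $U$, $Q$ and $W^{(0)}=UQ$.

\medskip
\textbf{STEP 2}: For $k=1,\dots,k_*$, do the following with $n=n_k$.
\begin{itemize}
\item[(a)] On $n$ fresh differences, the owner of coordinate $i$ computes $\hat\sigma_i=\prod_s|e_i^\top y_s|^{1/n}$. Let $\hat\sigma^{(j)}$ collect these values on machine $j$.
\item[(b)] On another $n$, the owner of $u_c$ computes $\hat\tau_c=\prod_s|u_c^\top y_s|^{1/n}$ and posts it, with the least power of two $\ge\hat\tau_c$ as bound. Call the result $\tilde\tau_c$, and set $\varpi_c=\min(1,\omega\tilde\tau_c^2/\|\tilde\tau\|^2)$.
\item[(c)] Form independent copies $(\epsilon_t,S_t)$, $t\le n$, of the sign products on fresh differences. Draw public independent $\chi_{tc}\sim\mathrm{Bernoulli}(\varpi_c)$. The owner of $u_c$ writes the bit $S_t(u_c)$ if $\chi_{tc}=1$.
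\item[(d)] The owner of coordinate $i$ computes
\[
G_{ia}=\frac{\sinh(\pi/2)}{n}\,\hat\sigma_i\sum_{t=1}^n\epsilon_tS_t(e_i)\sum_{c=1}^M\frac{\chi_{tc}}{\varpi_c}\,\tilde\tau_cS_t(u_c)Q_{ca},\qquad a\le K.
\]
\item[(e)] Let $\beta_{ja}$ be the least power of two $\ge\max(\|G_je_a\|,\|\hat\sigma^{(j)}\|\|\tilde\tau\|)$. Run $\mathrm{ORTH}(G,\beta)$ to update $U,Q$, and set $W^{(k)}=UQ$.
\end{itemize}
\textbf{Output}: $\widehat V=W^{(k_*)}$. If the $N$ observations or $T$ bits run out first, stop and output anything.
\end{algorithm}

In (c), a local direction is reported with probability proportional to its estimated variance, capped at one. Each sign product therefore costs at most $\omega$ bits on average, summed over all machines. A server that wants all of $\widehat V$ can receive it with $O(pK\ell)$ further bits.

\section{Theoretical properties}\label{s:theory}

\begin{assumption}\label{a:main}
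The observations follow \eqref{e:model}. For a constant $\phi\ge2$ and known numbers $\kappa\ge2$, $1\le\omega\le r\le p$ and $\Gamma\ge1$:
\begin{itemize}
\item[i)] $\lambda_1\le\phi\lambda_K$ and $\lambda_1\le\Gamma\lambda_p$;
\item[ii)] $\kappa(\Sigma)\le\kappa$, $r(\Sigma)\le r$ and $\omega(\Sigma)\le\omega$.
\end{itemize}
\end{assumption}

The condition number $\Gamma$ enters only through $\ell$. The choice $\omega=\min(mK,r)$ is always valid.

\begin{theorem}\label{t:upper}
Under Assumption \ref{a:main}, with arbitrary block sizes, suppose that for a large enough $C$
\begin{equation}\label{e:range}
N_T\ge C\kappa^2K^2r\ell^2,\qquad T\ge C\kappa mK^2\ell^2 .
\end{equation}
Then Algorithm \ref{alg} is a $T$-bit protocol and, with probability at least $0.99$,
\[
\rho(\widehat V,V)^2\lesssim\kappa^2rK\Big(\frac1N+\frac\omega T\Big).
\]
\end{theorem}

For the converse, fix a protocol and a symmetric matrix $A$, and let the observations be $\mathcal N(0,\Sigma+\delta A)$. Write $I_j(A)$ for the Fisher information about $\delta$, at $\delta=0$, in $(\Omega,\Pi,X^{(j)})$. Write $I_0(A)$ for that in $(\Omega,\Pi)$.

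\begin{theorem}\label{t:info}
Let $D$ be block diagonal with $0\prec D\preceq\Sigma$, and write $\widetilde A=D^{-1/2}AD^{-1/2}$. For every $N$ and every $T$-bit protocol there is a block diagonal $B\succeq0$ with $\tr B\le2T\log2$ such that \emph{i)} and \emph{ii)} below hold for every symmetric $A$ with zero diagonal blocks.
\begin{itemize}
\item[i)] $I_j(A)\le\tr(\widetilde A^2B)$ for $j=0,1,\dots,m$.
\item[ii)] Suppose the protocol has one round, $P$ projects onto the coordinates of a set of machines, and $PAP=(I-P)A(I-P)=0$. Then $I_0(A)\le\tr(P\widetilde A^2PB)$.
\end{itemize}
Conversely, let $\Sigma=D=I_p$ with $p$ fixed, and let $B_0\succeq0$ be block diagonal with trace $2\log2$. As $T\to\infty$, with $N$ large enough, there are $T$-bit protocols with $I_0(A)\ge(1-o(1))\,T\tr(A^2B_0)$ for every such $A$.
\end{theorem}

The important point is that one matrix $B$ serves all perturbations $A$ and all machines. It describes how the protocol has divided its bits among local directions. For two scalar parties with correlation $x$, the choice $D=(1-|x|)I_2$ gives $I_j\le2T\log2/(1-|x|)^2$. This recovers the constant of \citet{HLPS}, whose proof uses a symmetric strong data processing inequality. We borrow their use of common randomness to move to independent inputs, but the bound at independence is proved differently. Fisher information bounds for the horizontal division were developed by \citet{BHO}.

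Let $\mathcal S(\kappa,r)$ be the set of $\Sigma$ satisfying Assumption \ref{a:main} with $\omega=\min(mK,r)$.

\begin{theorem}\label{t:lower}
Let the blocks have equal size, with $3K\le r\le p$, $\Gamma\ge9p/r$ and $T\ge mK^2\log(2mK)$. Then
\[
\cR(\mathcal S(\kappa,r))\gtrsim\min\Big\{1,\ \kappa^2rK\Big(\frac1N+\frac{\min(mK,r)}T\Big)\Big\},\qquad
\cR_1(\mathcal S(\kappa,r))\gtrsim\min\Big\{1,\ \frac{\kappa^2r^2K}{T}\Big\}.
\]
Both bounds hold already for centered Gaussian data.
\end{theorem}

The condition on $\Gamma$ is mild, since the class is empty when $\Gamma<p/r$. Combining the two bounds gives the main result.

\begin{corollary}\label{c:main}
Let the blocks have equal size, with $3K\le r\le p$ and $\Gamma\ge9p/r$. If \eqref{e:range} holds with $\omega=\min(mK,r)$, then
\[
\cR(\mathcal S(\kappa,r))\asymp\kappa^2rK\Big(\frac1N+\frac{\min(mK,r)}T\Big).
\]
\end{corollary}

The first term is the rate of centralized Gaussian PCA \citep{CMW,VuLei}. In the range \eqref{e:range}, it is attained if and only if $T\gtrsim N\min(mK,r)$, and heavy tails cost only a constant factor. A one-round protocol needs $T\gtrsim Nr$. When $mK\le r$, the second condition in \eqref{e:range} follows from the first.

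\section{Extension to Elliptical factor models}\label{s:factor}

Consider the model $X_t=Lf_t+u_t$ of \citet{HKYZ} and \citet{HLW}. The vectors $(f_t^\top,u_t^\top)^\top$ are independent and elliptical, with scatter $\diag(I_K,\Sigma_u)$ and a positive radial variable. Then $X_t$ follows \eqref{e:model} with $\Sigma=LL^\top+\Sigma_u$. For $4\le\theta\le p/K$, let $\mathcal F(\theta)$ be the class defined by
\[
\theta I_K\preceq L^\top L\preceq2\theta I_K,\qquad \tfrac12I_p\preceq\Sigma_u\preceq2I_p .
\]
The factor strength in \citet{HLW} corresponds to $\theta\asymp p^\alpha$. Let $\cR_L$ be the minimax risk when $V$ is replaced by an orthonormal basis of the loading space $\mathrm{span}(L)$. In this section all constants are absolute.

\begin{theorem}\label{t:factor}
Let the blocks have equal size, and put
\[
\omega_\theta=K+\frac{\min(mK,p)}{\theta},\qquad N_\theta=\min(N,T/\omega_\theta),\qquad\ell_\theta=\log(pN_\theta).
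\]
If $N_\theta\ge Kp\max(1,CK\ell_\theta^2/\theta)$ and $T\ge CmK^2\ell_\theta^2$, then
\[
\cR(\mathcal F(\theta))\asymp\frac{Kp}{\theta}\Big(\frac1N+\frac{\omega_\theta}T\Big),\qquad
\cR_L(\mathcal F(\theta))\asymp\frac{Kp}{\theta}\Big(\frac1N+\frac{\omega_\theta}T\Big)+\frac K{\theta^2}.
\]
Algorithm \ref{alg} attains both rates.
\end{theorem}

In this range, order $\omega_\theta$ bits per observation are necessary and sufficient for the centralized eigenspace rate. If $m\le\theta$, this is $O(K)$ bits for all machines together, so most machines may say nothing about a given observation. The term $K/\theta^2$ is the identification error caused by the unknown $\Sigma_u$.

\section{Discussion}\label{s:disc}

We have determined how the sample size, the bit budget and the number of machines govern vertically distributed PCA for elliptical data. The proof of Theorem \ref{t:upper} uses the radial variables only through \eqref{e:diff}. By conditioning on them, it also covers any positive sequence $(\xi_t)$ that is independent of the directions, including stochastic volatility.

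Several questions remain. The bounds match under \eqref{e:range}, and we do not determine the cost of reaching a merely constant error. For factor models, the matching lower bound needs $N_\theta\ge Kp$. The algorithm uses known bounds on $\kappa$, $r$, $\omega$ and $\Gamma$, and its constants depend on $\lambda_1/\lambda_K$. A broadcast bit is counted once, so point-to-point networks may behave differently. The constants have not been optimized, and we report no numerical experiments.

\appendix
\section{Auxiliary Lemmas}

Throughout this appendix we rescale $\Sigma$ so that $\lambda_1=1$.

\begin{lemma}\label{l:sign}
Let $z$ be centered Gaussian with covariance $\preceq I$ and coordinate variances $\sigma_i^2>0$. For every vector $x$,
\[
\E\exp\Big(\sum_ix_i\sigma_i\sign z_i\Big)\le e^{\|x\|^2/2}.
\]
\end{lemma}
\begin{proof}
We use the geometric Brascamp--Lieb inequality \citep{Ball} in its Gaussian form; see also \citet{CDP}. It states that for unit vectors $w_i$ and weights $c_i>0$ with $\sum c_iw_iw_i^\top=I$, and for functions $f_i\ge0$,
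\[
\E\prod_if_i(w_i^\top g)^{c_i}\le\prod_i\{\E f_i(w_i^\top g)\}^{c_i}.
\]
Adding factors with $f_i\equiv1$ extends it to $\sum c_iw_iw_i^\top\preceq I$. Using the symmetric square root of the covariance, write $z_i=\sigma_iw_i^\top g$ with $\sum\sigma_i^2w_iw_i^\top\preceq I$. Take $c_i=\sigma_i^2$ and $f_i=\exp\{(x_i/\sigma_i)\sign(\cdot)\}$. The right side is $\prod\cosh(x_i/\sigma_i)^{\sigma_i^2}\le e^{\|x\|^2/2}$.
\end{proof}

The next three lemmas concern the \emph{ideal run} of Algorithm \ref{alg}. In this run, observations and bits are unlimited and the exponents $\log_2\beta$ are posted in full. We assume Assumption \ref{a:main} and \eqref{e:range}. In particular,
\begin{equation}\label{e:nk}
\min_kn_k\ge c_0N_T/k_*\ge C'K^2rk_*,\qquad \sum_kn_k\le4c_0N_T,\qquad \kappa\le k_*\le2\kappa\ell,
\end{equation}
where $C'$ can be made as large as we like by increasing $C$ in \eqref{e:range}.

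\begin{lemma}\label{l:oracle}
Condition on the past before round $k$, and write $W=W^{(k-1)}=UQ$ and $n=n_k$. The rounded matrix $\widetilde G$ formed in step \emph{(e)} is a positive multiple of $\Sigma W+E$, where for all unit vectors $x,b$
\begin{equation}\label{e:oracle}
\E E=0,\qquad\E(x^\top Eb)^2\le C/n,\qquad\E\|Eb\|^2\le Cr/n .
\end{equation}
\end{lemma}
\begin{proof}
Put $\sigma_i^2=\Sigma_{ii}$ and $\tau_c^2=u_c^\top\Sigma u_c$. These numbers lie in $[1/\Gamma,1]$. We have $\sum\sigma_i^2\le r$, and $\sum\tau_c^2\le\omega$ by Ky Fan's maximum principle.

\emph{Scales.} Let $\psi(t)=\log\E|\mathcal N(0,1)|^t$. This function is smooth on $(-1,\infty)$ and $\psi(0)=0$. By \eqref{e:diff}, $\hat\sigma_i=c_1\sigma_i\zeta_i$. Here $c_1=e^{n\psi(1/n)}\prod_s\varrho_s^{1/n}$ does not depend on $i$, and
\[
\E\zeta_i^t=\exp\{n\psi(t/n)-tn\psi(1/n)\}=1+O(1/n)\qquad(|t|\le2).
\]
Thus
\begin{equation}\label{e:zeta}
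\E\zeta_i=1,\qquad\E(\zeta_i-1)^2\le C/n,\qquad\E\zeta_i^{-2}\le C .
\end{equation}
Likewise $\tilde\tau_c=c_2\tau_c\zeta'_c$ with $c_2$ independent of the index $c$. The $\zeta_c'$ also satisfy \eqref{e:zeta}, because the rounding is conditionally unbiased with relative error at most $2\eta$. The vectors $\zeta$, $\zeta'$ and the sign products come from independent batches. The probabilities $\varpi_c$ depend only on $\zeta'$.

Let $G^\circ=G/(c_1c_2)$. By \eqref{e:krivine},
\[
\bar G:=\E(G^\circ\mid\zeta,\zeta')=\diag(\zeta)\,\Sigma U\diag(\zeta')\,Q,\qquad \E\bar G=\Sigma W.
\]
With the unit vector $b'=Qb$,
\[
(\bar G-\Sigma W)b=\diag(\zeta-1)\,\Sigma U(\zeta'\circ b')+\Sigma U\{(\zeta'-1)\circ b'\}.
\]
By \eqref{e:zeta} and $\|\Sigma U\|\le1$, its expected squared norm is at most $C/n$.

\emph{Signs.} Condition on $\zeta,\zeta'$. Then $x^\top G^\circ b$ is an average of $n$ independent copies of $\sinh(\pi/2)\,\epsilon Y_1Y_2$, where
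\[
Y_1=\sum_ix_i\zeta_i\sigma_iS(e_i),\qquad Y_2=\sum_c\frac{\chi_c}{\varpi_c}b'_c\zeta'_c\tau_cS(u_c).
\]
Let $\bar Y_2$ be $Y_2$ without the factors $\chi_c/\varpi_c$. Given $\nu$ and all but one of the differences in a product, the other differences only flip the signs of coefficients. Since $\Sigma\preceq I$ and $U^\top\Sigma U\preceq I$, Lemma \ref{l:sign} gives
\[
\E Y_1^4\le C\|x\circ\zeta\|^4,\qquad\E\bar Y_2^4\le C\|b'\circ\zeta'\|^4.
\]
Also $(\tau_c\zeta'_c)^2/\varpi_c\le\zeta_c'^2+\|\tau\circ\zeta'\|^2/\omega$. Averaging over the $\chi_c$ alone therefore gives
\[
\E_\chi Y_2^2\le\bar Y_2^2+\Upsilon,\qquad\Upsilon:=\|b'\circ\zeta'\|^2+\|\tau\circ\zeta'\|^2/\omega .
\]
By the Cauchy--Schwarz inequality, $\E Y_1^2Y_2^2\le C\|x\circ\zeta\|^2\Upsilon$. For $x=e_i$ we have $Y_1^2=\sigma_i^2\zeta_i^2$, so the bound improves to $C\sigma_i^2\zeta_i^2\Upsilon$. Now average over the independent vectors $\zeta,\zeta'$, noting that $\E\Upsilon\le C$. This yields
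\[
\E\{x^\top(G^\circ-\bar G)b\}^2\le C/n,\qquad \E\|(G^\circ-\bar G)b\|^2\le Cr/n.
\]

\emph{Rounding.} Put $\beta^\circ_{ja}=\beta_{ja}/(c_1c_2)$. Then
\begin{equation}\label{e:beta}
\E\sum_j(\beta_{ja}^\circ)^2\le4\E\|G^\circ e_a\|^2+4\E\|\sigma\circ\zeta\|^2\|\tau\circ\zeta'\|^2\le Cp^2 .
\end{equation}
Given everything else, the rounding errors of the $R_j/(c_1c_2)$ are independent and centered. Those in block $j$ and column $a$ are bounded by $\eta\beta^\circ_{ja}$. Hence
\[
\E\|(\widetilde G/(c_1c_2)-G^\circ)b\|^2\le CK\eta^2p^2\le C/n.
\]
Adding the three centered errors proves \eqref{e:oracle}.
\end{proof}

Let $V_\perp$ complete $V$ to an orthonormal eigenbasis, with eigenvalue matrices $\Lambda_1$ for $V$ and $\Lambda_2$ for $V_\perp$. For a $p\times K$ matrix $W$ put $F(W)=V_\perp^\top W(V^\top W)^{-1}$. This depends only on the span of $W$. If $W$ has orthonormal columns, then
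\begin{equation}\label{e:tan}
\|(V^\top W)^{-1}\|_F^2=K+\|F(W)\|_F^2,\qquad\rho(W,V)^2\le2\|F(W)\|_F^2 .
\end{equation}
Write $f_k=\|F(W^{(k)})\|_F^2$.

\begin{lemma}\label{l:init}
There is a constant $C_1\ge1$ such that $f_0\le C_1Kr$ with probability at least $0.998$.
\end{lemma}
\begin{proof}
Divide column $a$ of $G$ by $\varrho_a$. This gives $Y=\Sigma^{1/2}(g_1,\dots,g_K)$. The matrices $Y_1=V^\top Y=\Lambda_1^{1/2}Z$ and $Y_2=V_\perp^\top Y$ are independent, and $Z$ is a $K\times K$ standard Gaussian matrix.

We bound $Z^{-1}$ by an argument from \citet{SST}. Let $g$ be an independent standard Gaussian vector in $\mathbb R^K$. The Paley--Zygmund inequality gives $\P(\|Z^{-1}g\|^2\ge\|Z^{-1}\|_F^2/2\mid Z)\ge1/12$. By rotation invariance, $\|Z^{-1}g\|$ has the law of $\|g\|/|g'|$ for an independent standard normal $g'$. Hence $\P(\|Z^{-1}\|_F^2\ge2t)\le12\sqrt{K/t}$.

Next, $\E(\|Y_2Y_1^{-1}\|_F^2\mid Y_1)\le r\|Y_1^{-1}\|_F^2$ and $\E\|Y\|_F^2\le Kr$. So with probability at least $0.998$,
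\[
\|Y_1^{-1}\|_F^2\le CK,\qquad\|Y_2Y_1^{-1}\|_F^2\le CKr,\qquad\|Y\|_F^2\le CKr .
\]
The rounding error $Y'$ satisfies $\|Y'\|_F\le2\eta\sqrt K\|Y\|_F$. On the above event, $\|Y'Y_1^{-1}\|_F\le C\eta p^2\le1/2$. Therefore
\[
F(Y+Y')=(Y_2Y_1^{-1}+V_\perp^\top Y'Y_1^{-1})(I+V^\top Y'Y_1^{-1})^{-1}
\]
has Frobenius norm at most $2\|Y_2Y_1^{-1}\|_F+1$.
\end{proof}

\begin{lemma}\label{l:conv}
Conditionally on any outcome of STEP 1 with $f_0\le C_1Kr$, we have $f_{k_*}\le C\kappa^2rK/N_T$ with probability at least $0.997$.
\end{lemma}
\begin{proof}
Put $\gamma=1/\kappa\le1/2$ and $H=2000\,C_1Kr$. Consider round $k$, conditionally on a past with $f=f_{k-1}\le H$. Write $W=W^{(k-1)}$ and $n=n_k$, and set
\[
Z=(V^\top W)^{-1}\Lambda_1^{-1},\qquad F^\circ=\Lambda_2F(W)\Lambda_1^{-1},\qquad\Delta=V^\top EZ,\qquad\Xi=V_\perp^\top EZ .
\]
Since $\lambda_{K+1}/\lambda_K\le1-\gamma$, we have $\|F^\circ\|_F^2\le(1-\gamma)^2f$. By \eqref{e:tan}, $\|Z\|_F^2\le\phi^2(K+f)$. So Lemma \ref{l:oracle} shows that $\Delta$ and $\Xi$ are centered, with
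\begin{equation}\label{e:DX}
\E\|\Delta\|_F^2\le CK^2r/n,\qquad\E\|\Xi\|_F^2\le Cr(K+f)/n .
\end{equation}

In the eigenbasis, the blocks of $(\Sigma W+E)Z$ are $I+\Delta$ and $F^\circ+\Xi$. Put $\Psi=\Xi-F^\circ\Delta$. On the event $\mathcal G_k=\{\|\Delta\|_F\le1/2\}$,
\[
F(W^{(k)})=F^\circ+\Psi(I+\Delta)^{-1}=F^\circ+\Psi-\Psi\Delta(I+\Delta)^{-1}.
\]
Consequently
\[
f_k1_{\mathcal G_k}\le\|F^\circ\|_F^2+2\langle F^\circ,\Psi\rangle+4\|F^\circ\|_F\|\Psi\|_F\|\Delta\|_F+4\|\Psi\|_F^2 .
\]
This also holds off $\mathcal G_k$, because there the third term dominates the absolute value of the second. The second term has mean zero. The third is at most $2\|F^\circ\|_F^2\|\Delta\|_F^2+2\|\Psi\|_F^2$. Hence, by \eqref{e:DX} and \eqref{e:nk},
\begin{equation}\label{e:rec}
\E f_k1_{\mathcal G_k}\le\|F^\circ\|_F^2(1+14\,\E\|\Delta\|_F^2)+12\,\E\|\Xi\|_F^2\le(1-\gamma)f+C_2Kr/n .
\end{equation}

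Let $\mathcal E_0$ be the sure event, $\mathcal E_k=\mathcal E_{k-1}\cap\{f_{k-1}\le H\}\cap\mathcal G_k$, and $\bar f_k=f_k1_{\mathcal E_k}$. By \eqref{e:rec}, the process $\bar f_k+C_2Kr\sum_{i>k}1/n_i$ is a nonnegative supermartingale. By \eqref{e:nk} it starts below $2C_1Kr$, so $\P(\max_k\bar f_k>H)\le0.001$. By \eqref{e:DX} and \eqref{e:nk},
\[
\sum_k\P(\mathcal E_{k-1},\ f_{k-1}\le H,\ \mathcal G_k^c)\le CK^2r\sum_k1/n_k\le0.001.
\]
Thus $\P(\mathcal E_{k_*})\ge0.998$. Iterating \eqref{e:rec} gives
\[
\E\bar f_{k_*}\le(1-\gamma)^{k_*}C_1Kr+C_2Kr\sum_k\frac{(1-\gamma)^{k_*-k}}{n_k}
\le\frac{C_1Kr}{N_T}+\frac{C_2\kappa Kr}{c_0N_T}\sum_{i\ge0}(1-\gamma)^{i/2}.
\]
The last sum is at most $2\kappa$, and Markov's inequality completes the proof.
\end{proof}

\section{Proof of the Main Theorems}

\subsection*{Proof of Theorem \ref{t:upper}}

By Lemmas \ref{l:init} and \ref{l:conv} and by \eqref{e:tan}, the ideal run satisfies the error bound with probability at least $0.995$. It remains to compare it with the actual run.

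By \eqref{e:nk}, the expected number of observations used is at most $2K+32c_0N_T\le10^{-3}N$. The expected number of sign bits is at most $\omega\sum n_k\le4c_0T$. All other messages take $O(k_*mK^2\ell)$ bits, which is at most $T/2$ by \eqref{e:range}. By Markov's inequality, the resources run out with probability at most $0.002$.

The posted bounds fall into families that are decoded together. These are the bounds of the $\hat\tau_c$ in one round, and the $\beta_{ja}$ for one column $a$ in one call of ORTH. Normalize $\lambda_1=1$, and divide each family by its common factor, which is $c_2$, $c_1c_2$ or $\varrho_a$. Each resulting number $\beta^\circ$ satisfies
\[
\P(\beta^\circ>t)+\P(\beta^\circ<1/t)\le Cp^2\Gamma/t\qquad(t\ge1).
\]
In STEP 1 this follows from Markov's inequality and the Gaussian density bound for one coordinate. In STEP 2 it follows from \eqref{e:zeta}, \eqref{e:beta} and $\beta^\circ_{ja}\ge\sigma_i\zeta_i\tau_c\zeta_c'$ for any $i$ in block $j$ and any $c$. There are at most $2mK(k_*+1)\le2p^2N_T$ bounds. Take $t=2^{h_*/2}\ge(p\Gamma N_T)^6$. With probability at least $0.999$, every family then lies within a factor $2^{h_*}$.

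On these events, induction shows that the two runs produce the same $U$ and $Q$ in every round. Indeed, the unknown common powers of two change neither the $\varpi_c$, nor the rounded ratios $z/\beta$, nor the result of Gram--Schmidt. The total failure probability is below $0.01$, and $1/N_T\le1/N+\omega/T$. \qed

\subsection*{Proof of Theorem \ref{t:info}}

\emph{Reduction to independent blocks.} Write $X_t=D^{1/2}z_t+X_t'$, with independent $z_t\sim\mathcal N(0,I)$ and $X'_t\sim\mathcal N(0,\Sigma-D)$. Replacing $\Sigma$ by $\Sigma+\delta A$ amounts to giving $z_t$ the covariance $I+\delta\widetilde A$. Stack the $z_t$ into $z\in\mathbb R^{Np}$, let $z^{(j)}$ be the part belonging to machine $j$, and put $\cA=I_N\otimes\widetilde A$. Since $\tr\widetilde A=0$, the score at $\delta=0$ is $S=\frac12z^\top\cA z$. The information in a statistic is the second moment of the conditional expectation of $S$ given that statistic.

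Add $(X'_t)$ to the public randomness. Then $X^{(j)}$ is a function of $z^{(j)}$ and public variables, so the information can only increase. We fix the public variables and construct $B$. Averaging $B$ over them then proves the claims.

\emph{Construction of $B$.} The set of inputs that lead to a given board is a product set across machines. Hence the $z^{(j)}$ are independent given $\Pi$. Let $\bar z=\E(z\mid\Pi)$ and $\cC=\mathrm{Cov}(z\mid\Pi)$. The matrix $\cC$ is positive definite and block diagonal across machines. Put $\mathcal B=-\E\log\cC$. Since $-\log\cC\succeq I-\cC$,
\begin{equation}\label{e:B}
\mathcal B\succeq I-\E\cC=\E\bar z\bar z^\top\succeq0 .
\end{equation}
The differential entropy of $z$ given $\Pi$ is $\frac{Np}2\log(2\pi e)-H(\Pi)$, where $H(\Pi)\le T\log2$ is the entropy of the board. The Gaussian law maximizes entropy for a given covariance, so
\[
\tr\mathcal B=-\E\log\det\cC\le2T\log2 .
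\]
Let $B$ be the sum of the $N$ diagonal $p\times p$ blocks of $\mathcal B$, one for each observation. Then $B\succeq0$ is block diagonal, $\tr B=\tr\mathcal B$, and $\tr(\cA^2\mathcal B)=\tr(\widetilde A^2B)$.

\emph{Part i).} Put $w=z-\bar z$ and
\[
S_2=\tfrac12w^\top\cA w=\sum_{k<l}w^{(k)\top}\cA_{kl}w^{(l)}.
\]
Given $\Pi$, the $w^{(k)}$ are independent and centered. So $\E(S_2\mid\Pi,z^{(j)})=0$ for every $j$, and $\E(S_2^2\mid\Pi)=\frac12\tr(\cA\cC\cA\cC)$. The difference $S-S_2=\frac12\bar z^\top\cA\bar z+\bar z^\top\cA w$ is a sum of functions of the pairs $(\Pi,z^{(k)})$. It is therefore orthogonal to $S_2$. As $\E S^2=\frac12\tr\cA^2$,
\[
I_j(A)\le\E(S-S_2)^2=\tfrac12\{\tr\cA^2-\E\tr(\cA\cC\cA\cC)\}.
\]
In an eigenbasis of $\cC$ with eigenvalues $c_a$, the inequality $t\ge1+\log t$ gives
\[
\tr(\cA\cC\cA\cC)=\sum_{a,b}\cA_{ab}^2c_ac_b\ge\sum_{a,b}\cA_{ab}^2(1+\log c_a+\log c_b)=\tr\cA^2+2\tr(\cA^2\log\cC).
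\]
Thus $I_j(A)\le\tr(\cA^2\mathcal B)=\tr(\widetilde A^2B)$.

\emph{Part ii).} Let $\mathcal P=I_N\otimes P$. Then $\E(S\mid\Pi)=(\mathcal P\bar z)^\top\cA(I-\mathcal P)\bar z$. In a one-round protocol, $\mathcal P\bar z$ and $(I-\mathcal P)\bar z$ are independent. The second moment matrix of the latter is $\preceq I$. That of the former is $\preceq\mathcal P\mathcal B\mathcal P$, by \eqref{e:B}. Hence
\[
I_0(A)\le\tr(\cA^2\mathcal P\mathcal B\mathcal P)=\tr(P\widetilde A^2PB).
\]

\emph{The converse.} We combine copies of the maximum scheme of \citet{HS}. Write $B_0=\sum_cb_cu_cu_c^\top$, with at most $p$ terms, $b_c>0$, and unit vectors $u_c$ each supported on one block. Put $k_c=\lfloor b_c(T-\sqrt T)/(2\log2)\rfloor$. For each $c$, use a separate batch of $2^{k_c}$ observations. The owner of $u_c$ writes the index that maximizes $u_c^\top X_t$.

Let $Y_c$ be the selected observation with the owner's block set to zero. It is standard Gaussian on the other blocks and independent of the owner's data. With the remaining $\sqrt T$ bits, the other machines write symmetric quantizations $\widehat Y_c$ such that $\E\|\widehat Y_c-Y_c\|^2\to0$. Let $\Phi=\sum_c\sqrt{k_c}\,u_c^\top A\widehat Y_c$, which is a function of the board.

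The $c$-th summand of $\Phi$ is odd in $Y_c$, so only the part of $S$ linear in $Y_c$ correlates with it. The owner's selected block has mean $(1+o(1))\sqrt{2k_c\log2}\,u_c$. Therefore
\[
\E S\Phi=(1+o(1))\sqrt{2\log2}\sum_ck_c\|Au_c\|^2,\qquad\E\Phi^2=(1+o(1))\sum_ck_c\|Au_c\|^2 .
\]
It follows that $I_0(A)\ge(\E S\Phi)^2/\E\Phi^2=(1+o(1))T\tr(A^2B_0)$. \qed

\subsection*{Proof of Theorem \ref{t:lower}}

We first prove a bound with free parameters $\theta>0$, $0<v\le1$ and an integer $q$ with $K\le q\le p/3$. It will also be used for the factor model.

\emph{The family.} Put $m_0=\lfloor m/2\rfloor$ and $s_0=\min(m_0,\lfloor q/K\rfloor)$, and let $s\in\{1,s_0\}$ be chosen below. List the coordinates of the first $m_0$ machines in round-robin order. There are at least $p/3\ge sK$ of them. Cut the first $sK$ into $K$ consecutive runs of length $s$. Let column $v_a$ of $V_0$ equal $s^{-1/2}$ on the $a$-th run and zero elsewhere. Each run meets a machine at most once, so $V_0^\top V_0=I_K$ and $\|V_{0,j}\|^2\le1/s$.

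Choose $q$ coordinates on the other machines, and let $P_0$ project onto them. Let $D_0$ be diagonal, equal to $1$ on these coordinates and on the support of $V_0$, and equal to $v$ elsewhere. For $p\times K$ matrices $\Theta=P_0\Theta$, define
\begin{equation}\label{e:family}
\Sigma_\Theta=D_0+\theta(V_0V_0^\top+V_0\Theta^\top+\Theta V_0^\top),\qquad\|\Theta\|_F^2\le\frac1{100(1+\theta)} .
\end{equation}
In singular vector bases of $\Theta$, the matrix in parentheses splits into $K$ blocks $\left(\begin{smallmatrix}1&\sigma\\ \sigma&0\end{smallmatrix}\right)$ with $\sigma\le0.1$, and a zero block. So the $K$ leading eigenvalues of $\Sigma_\Theta$ lie in $[1+\theta,1+1.01\theta]$, and the others lie in $[\min(v,0.99),1]$. Its leading eigenvectors $V$ satisfy
\begin{equation}\label{e:proj}
P_0VV^\top V_0=\Theta(I+4\Theta^\top\Theta)^{-1/2},\qquad V_0^\top VV^\top V_0\succeq0.99I .
\end{equation}
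Moreover $\Sigma_\Theta\succeq\Sigma_0/2$, because $\|\Sigma_0^{-1/2}(\Sigma_\Theta-\Sigma_0)\Sigma_0^{-1/2}\|=\theta\|\Theta\|/\sqrt{1+\theta}\le0.1$.

\emph{Information.} The derivative of $\Sigma_\Theta$ in the free entry $\Theta_{ia}$ is $A^{ia}=\theta(e_iv_a^\top+v_ae_i^\top)$, which has zero diagonal blocks. Let $\bar I$ be the average over the $qK$ entries of $I_{j(i)}(A^{ia})$, where $j(i)$ owns coordinate $i$. The information in the full sample gives
\[
\bar I\le2N\max_{i,a}\|\Sigma_0^{-1/2}A^{ia}\Sigma_0^{-1/2}\|_F^2=4N\theta^2/(1+\theta).
\]
Next, $\sum_{i,a}(A^{ia})^2=\theta^2(KP_0+qV_0V_0^\top)$, and its diagonal blocks have norm at most $\theta^2q/s$. We apply Theorem \ref{t:info} i) in one of two ways.
\begin{itemize}
\item If $s_0\ge1+\theta$, take $s=s_0$ and $D=D_0/2$. Then $\widetilde A^{ia}=2A^{ia}$.
\item Otherwise take $s=1$. Then $\Sigma_0$ is diagonal, and $D=\Sigma_0/2$ gives $\widetilde A^{ia}=2A^{ia}/\sqrt{1+\theta}$.
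\end{itemize}
Thus every protocol with $O(T)$ bits satisfies, uniformly in $\Theta$,
\begin{equation}\label{e:J}
\bar I\le J:=C\theta^2\min\Big\{\frac N{1+\theta},\ \frac T{K\max(s_0,1+\theta)}\Big\}.
\end{equation}
For one-round protocols, define $\bar I$ with $I_0$ and take $s=1$, $D=\Sigma_0/2$. Apply part ii) with $P$ projecting onto the last $m-m_0$ machines. Since $\sum_{i,a}P(\widetilde A^{ia})^2P=4\theta^2KP_0/(1+\theta)$, we may take $J=C\theta^2T/\{(1+\theta)q\}$.

\emph{From information to risk.} Put
\[
\alpha^2=\min\Big\{\frac1{100(1+\theta)},\ \frac{qK}{10J}\Big\},\qquad h=\frac{\alpha}{\sqrt{qK}}.
\]
Give the free entries of $\Theta$ independent priors with density $h^{-1}\cos^2(\pi x/2h)$ on $[-h,h]$. This prior has Fisher information $\pi^2/h^2$, and $\|\Theta\|_F\le\alpha$. The van Trees inequality \citep{GL} bounds the Bayes risk for one entry below by the reciprocal of $\pi^2/h^2$ plus the prior mean of its Fisher information. Let each $\widehat\Theta_{ia}$ be a function of $(\Omega,\Pi,X^{(j(i))})$, or of $(\Omega,\Pi)$ in the one-round case. Summing over entries and using Jensen's inequality,
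\begin{equation}\label{e:vt}
\E\|\widehat\Theta-\Theta\|_F^2\ge\frac{qK}{J+\pi^2/h^2}\ge\frac{\alpha^2}{10}.
\end{equation}

Suppose a $T$-bit protocol had $\rho(\widehat V,V)\le\alpha/10$ with probability at least $0.99$ for every $\Theta$. Put $\widehat H=V_0^\top\widehat V=\sum_jV_{0,j}^\top\widehat V_j$. Let each machine write its summand, clipped to $[-2,2]$, to entrywise precision $1/(100mK)$. This takes $O(mK^2\log(2mK))=O(T)$ further bits. Call the sum of these messages $\widetilde H$. In the one-round case the server knows $\widehat H$, and we take $\widetilde H=\widehat H$. Define $\widehat\Theta$ by clipping the entries of $P_0\widehat V\widetilde H^\top$ to $[-h,h]$. This estimator has the form required in \eqref{e:vt}.

On the event $\rho(\widehat V,V)\le\alpha/10$ we have $\|\widehat V\|\le2$, so $\|\widetilde H-\widehat H\|\le0.01$. By \eqref{e:proj},
\[
\|P_0\widehat V\widehat H^\top-\Theta\|_F\le\alpha/10+2\alpha^3,\qquad\|P_0\widehat V\widehat H^\top\|_F\le1.1\alpha,\qquad\widehat H\widehat H^\top\succeq I/4 .
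\]
Hence $\|P_0\widehat V\|_F\le2.2\alpha$ and $\|\widehat\Theta-\Theta\|_F\le(0.1+0.02+0.022)\alpha\le\alpha/5$. Off this event, $\|\widehat\Theta-\Theta\|_F\le2\alpha$. So $\E\|\widehat\Theta-\Theta\|_F^2\le0.08\alpha^2$, contradicting \eqref{e:vt}.

The minimax risk is therefore at least $\alpha^2/100$. Since $Ks_0\ge\min(mK,q)/3$, any class that contains the families \eqref{e:family} satisfies
\begin{align}
\cR&\gtrsim\min\Big[\frac1{1+\theta},\ \frac{qK}{\theta^2}\Big\{\frac{1+\theta}N+\frac{K(1+\theta)+\min(mK,q)}T\Big\}\Big],\label{e:LB}\\
\cR_1&\gtrsim\min\Big\{\frac1{1+\theta},\ \frac{q^2K(1+\theta)}{\theta^2T}\Big\}.\label{e:LB1}
\end{align}

\emph{Choice of parameters.} Take $\theta=3/\kappa\le3/2$, $q=\lfloor r/3\rfloor$ and $v=r/(3p)$. The eigenvalue bounds above give
\[
\kappa(\Sigma_\Theta)\le\kappa/3+1.01\le\kappa,\qquad\lambda_1\le2\lambda_K,\qquad\lambda_1/\lambda_p\le9p/r,\qquad\tr\Sigma_\Theta\le2q\lambda_1+pv\le r\lambda_1 .
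\]
So $\Sigma_\Theta\in\mathcal S(\kappa,r)$, and \eqref{e:LB} and \eqref{e:LB1} prove the theorem. \qed

\medskip
Corollary \ref{c:main} follows from Theorems \ref{t:upper} and \ref{t:lower}, because \eqref{e:range} implies $T\ge mK^2\log(2mK)$ and $\kappa^2rK/N_T\le1$.

\subsection*{Proof of Theorem \ref{t:factor}}

On $\mathcal F(\theta)$, Weyl's inequality gives $\theta\le\lambda_K\le\lambda_1\le5\theta/2$ and $1/2\le\lambda_p\le\lambda_{K+1}\le2$. Also $\tr\Sigma\le2K\theta+2p\le4p$. By Ky Fan's inequality,
\[
\sum_j\sum_{a\le K}\lambda_a(\Sigma_{jj})\le\|L\|_F^2+2\min(mK,p)\le2\theta\omega_\theta.
\]
So Assumption \ref{a:main} holds with $\phi=3$, $\kappa=5$, $\Gamma=5\theta$, $r=4p/\theta$ and $\omega=2\omega_\theta$. The hypotheses imply \eqref{e:range}, and Theorem \ref{t:upper} gives the upper bound on $\cR$.

For the lower bound, take $q=\lfloor p/3\rfloor$ and $v=1$ in \eqref{e:family}. Then $\Sigma_\Theta=LL^\top+\Sigma_u$ with $L=\sqrt\theta(V_0+\Theta)$ and $\Sigma_u=I-\theta\Theta\Theta^\top$, so the family lies in $\mathcal F(\theta)$. Bound \eqref{e:LB} gives $\cR\gtrsim\min\{1/\theta,\,Kp/(\theta N_\theta)\}$. The second term is the smaller one, because $N_\theta\ge Kp$.

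Let $V_L$ be an orthonormal basis of $\mathrm{span}(L)$. The Davis--Kahan theorem, in the form of \citet{YWS}, gives
\[
\rho(V,V_L)\le\frac{2\sqrt{2K}\,\|\Sigma_u\|}{\lambda_K(LL^\top)}\le\frac{6\sqrt K}{\theta}.
\]
Hence $|\cR_L^{1/2}-\cR^{1/2}|\le6\sqrt K/\theta$, and it remains to show $\cR_L\gtrsim K/\theta^2$. Choose orthonormal $p\times K$ matrices $V',V''$ whose principal angles all have sine $1/(4\theta)$. Then
\[
\theta V'V'^\top+I=\theta V''V''^\top+\{I+\theta(V'V'^\top-V''V''^\top)\},
\]
and the matrix in braces has eigenvalues in $[3/4,5/4]$. These two members of $\mathcal F(\theta)$ generate the same Gaussian data, while $\rho(V',V'')^2=K/(8\theta^2)$. Thus $\cR_L\ge K/(32\theta^2)$. \qed

\end{document}
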